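# Biased signs in dictionary learning via Iterative Thresholding and K residual Means: contraction, oscillation and chaos

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A sparse model describes every signal of a class as a combination of $S$ atoms from a dictionary $\Phi=(\phi_1\dots\phi_K)\in\mathbb R^{d\times K}$ with unit norm columns. Dictionary learning is the task of finding $\Phi$ from examples. In practice this is done by alternating between sparse approximation and a dictionary update, [1], [2], and several such schemes now have local guarantees. Iterative Thresholding and K residual Means (ITKrM) converges from distance $O(1/\sqrt S)$, [3], and a single iteration contracts on a much larger set, [4], [5]. Two related algorithms converge even if the atoms are used with unequal frequencies, [6].

The guarantees in [3]–[6] all assume that the signs of the coefficients are independent and fair. Data need not comply: coefficients that measure amounts, for instance, are never negative.

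In this work we ask how much sign bias ITKrM tolerates, and what it does beyond that limit. We consider noiseless, exactly sparse signals with bounded dynamic range. Suppose that each sign has mean $m_0$ and put $b=Sm_0^2$. For large incoherent dictionaries, $S\gg\log^2K$, and polynomially many iterations on fresh batches, we prove the following.

- For $b<1$, ITKrM converges geometrically from distance $O(1/\sqrt S)$.
- For $b>1$, the generating dictionary is unstable, although thresholding makes no mistakes.
- For $1<b<3$, the expelled iterates settle into an oscillation of period two and amplitude $\sqrt{(b-1)/(2S)}$.

For orthonormal bases and expected updates, with $S$ and then $K$ large, we show that ITKrM is chaotic once $b>27/5$. This includes non-negative coefficients. Finally, subtracting a multiple of the mean residual restores convergence for independent signs with arbitrary biases. This holds from distance $O(1/S)$, and for well-behaved dictionaries up to $S\approx\sqrt d$.

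## II. ITKrM and the role of the signs

One iteration of ITKrM is recalled in Table I. We write $P(\cdot)$ and $Q(\cdot)$ for the orthogonal projections onto the column span of a matrix and onto its complement. Further, $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$, $B=\|\Phi\|_{2,2}^2$ and $p=S/K$. Unmarked norms are Euclidean or operator norms. The signals are independent copies of
$$y=\Phi x,\qquad x_j=\sigma_j\,c(\pi(j)),\tag{1}$$
where $\pi$ is a uniformly random permutation, $c(1)\ge\dots\ge c(S)\ge c(1)/\Gamma>0$, and $c(i)=0$ for $i>S$. The support of $x$ is denoted by $I$.

The signs are independent of $\pi$ and drawn in two stages. First a bias vector $m\in[-1,1]^K$ is drawn from some distribution. Given $m$, the signs $\sigma_j$ are independent with means $m_j$. We set
$$M=p\,\mathbb E(mm^\star),\qquad b=\|M\|.$$
The usual model is $m=0$. Our main example is that of *equal biases*, $m=m_0\mathbf 1$, where $M=b\mathbf 1\mathbf 1^\star/K$ and $b=Sm_0^2$. The same $M$ arises for $m=\pm m_0\mathbf 1$ with a fair overall sign. In that case every $\sigma_j$ is fair, and two signs merely have correlation $b/S$.

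It is remarked in [3] that sign symmetry could be relaxed, and that it serves mainly to make thresholding succeed and only to a lesser degree to make the averaging contract. We will see that the averaging breaks first. Every atom is corrected by a mean of residuals, and these residuals also contain the errors of the other atoms. With fair signs the foreign errors cancel. With biased signs an error shared by all atoms is corrected $1+b$ times over.

At the linear level this is the classical overshoot of a Jacobi iteration. Large eigenvalues caused by uncentred inputs, and centring as a remedy, are known from neural network training, [9], [10]. Period doubling and chaos are known for gradient descent with large steps, see e.g. [11]. Our task is to identify the non-linear dynamics of ITKrM. They take place at distance $1/\sqrt S$, where the projections in Table I are no longer small perturbations of those for $\Phi$.

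We describe an estimate $\Psi$ with $\langle\psi_k,\phi_k\rangle>0$ through
$$u_k=\frac{\psi_k}{\langle\psi_k,\phi_k\rangle}=\phi_k+e_k,\qquad e_k\perp\phi_k,\qquad U=\Phi+E,\qquad Z=\sqrt S\,E.$$
Thus $\|e_k\|$ is the tangent of the angle between $\psi_k$ and $\phi_k$. We write $\varepsilon=\varepsilon(\Psi)=\max_k\|e_k\|$, $\|Z\|_{\max}=\sqrt S\varepsilon$ and $\|Z\|_{\rm rms}=\|Z\|_F/\sqrt K$.

## III. Contraction, oscillation and chaos

In the first three theorems $K\to\infty$, while $b$, $\Gamma$, $\ell$ and $L\ge1$ are fixed. We assume that
$$\mu\log K\to0,\qquad \frac{SB\log K}{K}\to0,\qquad \frac{S}{\log^2K}\to\infty,\qquad \|m\|_\infty^2\le\frac LS,\tag{2}$$
and that every iteration uses $N$ fresh signals, where $N/(SK\log K)\to\infty$ and $N\le K^\ell$. For tight frames, (2) allows $S=o(d/\log K)$.

The first result replaces ITKrM by an explicit map in which neither $\Phi$ nor $c$ appears.

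**Theorem III.1.** *Assume (2), fix $R>0$, and define*
$$\mathcal N(Z)=Z-\big(\mathbb I+ZZ^\star/K\big)^{-1}Z\,(\mathbb I+M),\qquad \theta(s)=\frac{s^2}{1+s^2}.$$
*There is a sequence $\eta=\eta_K\to0$ with the following property. For large $K$ and any input with $\|Z\|_{\max}\le R$, except with probability $K^{-\ell-1}$, thresholding finds all supports and signs, and the output $Z'$ satisfies*
$$\|Z'-\mathcal N(Z)\|_{\rm rms}\le\eta\|Z\|_{\max},\tag{3}$$
$$\|Z'\|_{\max}\le\big(\theta(\|Z\|_{\rm rms})+\eta\big)\|Z\|_{\max}+L\|Z\|_{\rm rms}.\tag{4}$$

In the next two theorems $Z_t$ describes the $t$-th iterate, and $Z_0$ is independent of the signals. For large $K$, the conclusions hold simultaneously for all iterates up to $t=K^\ell$, with probability at least $1-1/K$.

**Theorem III.2.** *Assume (2).*

1) *If $b<1$, then for every $R>0$ and $\kappa\in(b,1)$ there is a constant $C$ such that $\|Z_0\|_{\max}\le R$ implies $\|Z_t\|_{\max}\le C\kappa^t\|Z_0\|_{\max}$.*
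2) *If $b>1$, there is $\kappa>1$ such that for every $\gamma\in(0,1]$ and every sufficiently small constant $r>0$ the following holds. Let $v$ be a unit top eigenvector of $M$, and suppose that*
$$0<\|Z_0\|_{\max}\le r,\qquad \|Z_0v\|\ge\gamma\sqrt K\,\|Z_0\|_{\max}.\tag{5}$$
*Then $\|Z_t\|_{\max}\ge\gamma\kappa^t\|Z_0\|_{\max}$ up to the first time $t_1$ at which $\|Z_t\|_{\max}>r$.*

Condition (5) can be met arbitrarily close to $\Phi$. Indeed, $Mv=bv$ gives $|v_k|\le L/\sqrt K$. For any small $w\neq0$, the columns $\sqrt Kv_kQ(\phi_k)w$ therefore satisfy (5) with $\gamma=1/(2L)$ for large $K$. For equal biases this amounts to shifting all atoms by the same vector. In that case we can also follow the iterates after they leave.

**Theorem III.3.** *Assume (2) and $M=b\mathbf 1\mathbf 1^\star/K$. Write $Z_t=z_t\mathbf 1^\star+F_t$, where $z_t$ is the mean column, and let*
$$f(z)=\frac{\|z\|^2-b}{\|z\|^2+1}\,z.$$

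1) *For all $R,\delta>0$ there is a constant $t_0$ such that $\|Z_0\|_{\max}\le R$ implies $\|F_t\|_{\rm rms}\le\delta$ and $\|z_{t+1}-f(z_t)\|\le\delta$ for $t\ge t_0$.*
2) *If $1<b<27/5$ and (5) holds with $r$ sufficiently small, there is a constant $s_0>0$ such that $\|z_t\|\ge s_0$ for $t\ge t_1$.*
3) *If in addition $b<3$, then for every $\delta>0$ there is a constant $t_2$ such that for $t\ge t_1+t_2$*
$$\Big|\|z_t\|-\sqrt{(b-1)/2}\Big|\le\delta,\qquad\|z_{t+1}+z_t\|\le\delta.$$

So ITKrM removes the individual errors of the atoms for every fixed $b$, and only their common error survives. For $1<b<3$ the atoms swing in unison from one side of $\Phi$ to the other. This failure is unrelated to the coherent spurious fixed points observed in [5], and its amplitude does not decrease with the batch size.

For orthonormal bases we can solve the dynamics exactly on a curve, for biases of any size. By *expected ITKrM* we mean Table I with the average over $n$ replaced by the expectation.

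**Theorem III.4.** *Let $\Phi$ be an orthonormal basis of $\mathbb R^K$ and $m=m_0\mathbf 1$ with $m_0\in(0,1]$. For $T\in\mathbb R$, let $\Psi(T)$ be the dictionary obtained by normalising the vectors*
$$\phi_k+\frac{T}{\sqrt{K-1}}\sum_{j\ne k}\phi_j.$$
*For every $b_0>27/5$ there is $S_0$ such that the following holds whenever $S\ge S_0$, $Sm_0^2\ge b_0$ and $K\ge K_0(S,m_0,\Gamma)$.*

*There are disjoint compact intervals $J_0,J_1$ such that for every binary sequence $(\omega_t)_{t\ge0}$, expected ITKrM has an orbit with $\Psi_{2t}\in\Psi(J_{\omega_t})$ for all $t$. If the sequence is periodic, the orbit can be chosen periodic. Along these orbits thresholding finds the support and signs of every signal.*

In particular there are infinitely many periodic orbits, so no objective function can decrease strictly whenever ITKrM changes the dictionary. For balanced non-negative coefficients, expected ITKrM is simply ITKrM on the fixed batch of all $\binom KS$ signals.

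Instability itself does not need large parameters. The proof shows that a small $T$ is multiplied, to first order, by
$$1-\big(1+(S-1)m_0^2\big)\frac{K-S}{K-1}.$$
For non-negative coefficients this is below $-1$ already for $S=3$ and $K=8$.

The analysis also suggests a remedy. *Centred ITKrM* replaces every residual $a_n$ by $a_n-(1-1/S)\bar a$, where $\bar a$ is the mean residual of the batch.

**Theorem III.5.** *For all $\Gamma,\ell$ there is $\delta>0$ with the following property. Let the signs in (1) be independent with arbitrary fixed means $m_j\in[-1,1]$, and suppose that*
$$S\mu\le\delta,\qquad S^2B\le\delta K,\qquad N\ge\delta^{-2}SK\log K.$$
*If $\varepsilon(\Psi)\le\delta/S$, then one iteration of centred ITKrM on a fresh batch gives $\varepsilon(\bar\Psi)\le\varepsilon(\Psi)/2$, except with probability $K^{-\ell}$.*

The output satisfies the hypothesis again, so $t$ iterations reduce the error by $2^{-t}$, except with probability $tK^{-\ell}$.

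The closest local guarantee we know whose assumptions do not include symmetric signs is [7], for $\ell_1$-minimisation combined with least squares. It needs no lower bound on the non-zero coefficients, but requires $S\lesssim d^{1/6}$, distance $O(1/S^2)$ and $N\gtrsim K^2$. Theorem III.5 allows $S\lesssim\sqrt d$ and distance $O(1/S)$ when $\mu\lesssim1/\sqrt d$ and $B\lesssim K/d$. A different single-atom iteration is analysed in [8], for orthogonal dictionaries and binary coefficients.

## IV. Proofs

### A. The update when thresholding succeeds

Let $\bar c=\|c\|_1/S$. If thresholding finds all supports $I_n$ and all signs, the residuals are
$$a_n=Q(U_{I_n})y_n=-Q(U_{I_n})Ex_n,\qquad\|a_n\|\le S\bar c\,\varepsilon.$$
The new atom $\bar\psi_k$ is then a positive multiple of $D_ku_k+w_k$, where
$$D_k=\frac1{Np\bar c}\sum_{n:k\in I_n}\sigma_{nk}\frac{\langle u_k,y_n\rangle}{\|u_k\|^2},\qquad w_k=\frac1{Np\bar c}\sum_{n:k\in I_n}\sigma_{nk}a_n\ \perp\ u_k.$$
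We use these formulas as definitions whether or not thresholding succeeds.

For an index set $\Lambda$ put $\bar Q_\Lambda=\mathbb E[Q(U_I)\mid\Lambda\subset I]$, and let $p'=(S-1)/(K-1)$. Given $I$, every $|x_j|$ with $j\in I$ has mean $\bar c$. Hence
$$\mathbb Ew_k=-\bar Q_ke_k-p'\sum_{j\ne k}\mathbb E(m_jm_k)\,\bar Q_{jk}e_j.\tag{6}$$

Below, "with high probability" means except with probability $K^{-q}$, for a fixed $q$ that is large enough for all union bounds. Implied constants may depend on $q$.

We use Bernstein's inequality in Hilbert spaces, [12], in the following form. Let $Y_n$ be i.i.d. vectors of norm at most $1$, each non-zero with probability at most $p$, and let $Np\ge\log K$. Then with high probability $(Np)^{-1}\sum_nY_n$ is within $O(\sqrt{\log K/(Np)})$ of its mean. This gives
$$\|w_k-\mathbb Ew_k\|=O\Big(\varepsilon\sqrt{SK\log K/N}\Big).\tag{7}$$
It also shows that $(Np\bar c)^{-1}\sum_n|x_{nk}|$ and $(Np)^{-1}\#\{n:k\in I_n\}$ both equal $1+O(\sqrt{\log K/(Np)})$.

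Finally, let $g\perp u_k$ with $\|g\|=O(\varepsilon)$. Then $\langle\phi_k,g\rangle=-\langle e_k,g\rangle=O(\varepsilon^2)$, so the atom proportional to $u_k+g$ has error
$$e_k'=e_k+g+O(\varepsilon^2).\tag{8}$$

### B. Proof of Theorem III.1

Write $A=(\mathbb I+pEE^\star)^{-1}=(\mathbb I+ZZ^\star/K)^{-1}$. Its spectrum lies in $[1-\theta(\|Z\|_{\rm rms}),1]$. The main step is to show that the random projection $Q(U_I)$ acts on average like $A$, apart from the atoms on which we condition.

**Lemma IV.1.** *Under (2), uniformly over $\|Z\|_{\max}\le R$ and $|\Lambda|\in\{1,2\}$, we have $\|\bar Q_\Lambda-A_\Lambda\|\to0$, where*
$$A_\Lambda=A-A\Phi_\Lambda(\Phi_\Lambda^\star A\Phi_\Lambda)^{-1}\Phi_\Lambda^\star A.$$

*Proof.* Both operators are symmetric, so it suffices to compare their quadratic forms uniformly over deterministic unit vectors $w$. Note that
$$\langle w,A_\Lambda w\rangle=\min_\alpha\,\langle w-\Phi_\Lambda\alpha,\,A(w-\Phi_\Lambda\alpha)\rangle.\tag{9}$$

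Given $\Lambda\subset I$, the set $J=I\setminus\Lambda$ is uniformly distributed outside $\Lambda$. It contains a given index with probability at most $p$ and a given pair with probability at most $p^2$. Since $e_j\perp\phi_j$, we obtain
$$\mathbb E\|\Phi_J^\star w\|^2\le pB,\qquad\mathbb E\|\Phi_J^\star\Phi_\Lambda\|_F^2\le2pB,\qquad\mathbb E\|\Phi_J^\star E_J\|_F^2\le p^2BK\varepsilon^2\le pBR^2.$$

The mean of $E_JE_J^\star$ is $pEE^\star+O(\varepsilon^2)$. Its variance in Frobenius norm is at most $S\varepsilon^4\to0$, because the inclusion indicators are negatively correlated and $\langle e_i,e_j\rangle^2\ge0$. Also $\|E_J\|\le R$ and $\|E_\Lambda\|\to0$.

By [13], for every $\rho\in(0,1)$ we have $\|\Phi_J^\star\Phi_J-\mathbb I\|\le\rho$ except with probability $O(1/K)$, provided $\mu\log K$ and $pB\log K$ are below a constant depending on $\rho$. So this norm tends to zero in probability.

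Now compare
$$q_1(\alpha,\beta)=\|w-U_\Lambda\alpha-U_J\beta\|^2,\qquad q_2(\alpha,\beta)=\|w-\Phi_\Lambda\alpha-E_J\beta\|^2+\|\beta\|^2.$$
Expanding $q_1$ and using the bounds above gives $|q_1-q_2|\le\xi(1+\|\alpha\|^2+\|\beta\|^2)$ for all $\alpha,\beta$, where $\xi\to0$ in probability. Moreover $\|\beta\|^2\le q_2$, and
$$\|\alpha\|\le2\|\Phi_\Lambda\alpha\|\le2(\sqrt{q_2}+1+R\|\beta\|).$$
Hence $|q_1-q_2|\le C\xi(1+q_2)$, and the two minima differ by $o(1)$ in probability.

The minimum of $q_1$ is $\langle w,Q(U_I)w\rangle$. Minimising $q_2$ over $\beta$ first gives the right-hand side of (9) with $A$ replaced by $(\mathbb I+E_JE_J^\star)^{-1}$. As quadratic forms, these two matrices agree up to a factor $1+o(1)$ in probability. All the minima lie in $[0,1]$, so we may take expectations. ∎

We next check thresholding. Fix $k$, and put $g_j=\langle u_k,\phi_j\rangle$ for $j\ne k$ and $g_k=0$. Then
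$$\langle u_k,y\rangle-x_k=\sum_{j\in I}g_jx_j,\qquad\|g\|^2\le2B,\qquad\|g\|_\infty\le\mu+\varepsilon.$$
By Chernoff's bound for sampling without replacement, [14], with high probability
$$\|g_I\|^2=O\big(pB+(\mu+\varepsilon)^2\log K\big)=o(1/\log K).$$
Given $\pi$ and $m$, the sum has mean of modulus at most $c(1)\sqrt L\|g_I\|$. By Hoeffding's inequality it deviates from this mean by $O(c(1)\|g_I\|\sqrt{\log K})$ with high probability.

A union bound gives $\langle u_k,y_n\rangle=x_{nk}+o(c(S))$ for all $k,n$. As $\|u_k\|\to1$, thresholding succeeds and $D_k=1+o(1)$.

Since $|M_{jk}|\le L/K$ and $p'/p\to1$, equations (6)–(8) and the lemma yield, uniformly in $k$,
$$e_k'=e_k-A_ke_k-\sum_{j\ne k}M_{jk}A_{jk}e_j+o(\varepsilon).\tag{10}$$
By (9), the operator $A_k$ annihilates $\phi_k$ and has spectrum in $[1-\theta(\|Z\|_{\rm rms}),1]$ on $\phi_k^\perp$. Together with $\|A_{jk}\|\le1$, this proves (4).

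For (3) we replace $A_k$ and $A_{jk}$ in (10) by $A$, using $\|(A-A_\Lambda)e_j\|\le C\|\Phi_\Lambda^\star Ae_j\|$. We have $\langle\phi_j,Ae_j\rangle=-\langle(\mathbb I-A)\phi_j,e_j\rangle$ and $\|\mathbb I-A\|_F\le R^2$. Therefore
$$\frac1K\sum_j\langle\phi_j,Ae_j\rangle^2\le\frac{BR^4\varepsilon^2}K,\qquad\frac1K\sum_k\langle\phi_k,Ae_j\rangle^2\le\frac{B\varepsilon^2}K\quad\text{for all }j.$$
By Jensen's inequality, the replacement costs $O(\varepsilon\sqrt{B/K})=o(\varepsilon)$ in root mean square over $k$. Adding the term $j=k$ costs at most $L\varepsilon/K$. This proves (3). ∎

### C. Proof of Theorem III.2

Here and in the next subsection we apply Theorem III.1 conditionally on the past and take a union bound over the iterations.

*Part 1.* For fixed $A$, the operator $Y\mapsto AY(\mathbb I+M)$ is self-adjoint for the Frobenius inner product, with spectrum in $[1-\theta(\|Z\|_{\rm rms}),1+b]$. Hence
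$$\|\mathcal N(Z)\|_{\rm rms}\le\max\{b,\theta(\|Z\|_{\rm rms})\}\,\|Z\|_{\rm rms}.$$
Suppose first that $\kappa>\kappa_0:=\max\{b,\theta(2R)\}$. Put $\delta=(\kappa-\kappa_0)/L$ and $V(Z)=\|Z\|_{\rm rms}+\delta\|Z\|_{\max}$, so that $V(Z_0)\le2R$. Whenever $V(Z)\le2R$, Theorem III.1 applies with radius $2R/\delta$ and gives
$$V(Z')\le(\kappa_0+\delta L)\|Z\|_{\rm rms}+(\delta\kappa_0+2\eta)\|Z\|_{\max}\le\kappa V(Z)$$
for large $K$. This proves the claim for such $\kappa$.

For general $\kappa>b$, the case just proved takes us in a bounded number of steps to a radius $R'$ with $\theta(2R')<\kappa$. We then apply it again with $R'$.

*Part 2.* While $\|Z\|_{\max}\le r$, Theorem III.1 gives, with $\delta=(1+L)r^2+\eta$,
$$\|Z'+ZM\|_{\rm rms}\le\delta\|Z\|_{\max},\qquad\|Z'\|_{\max}\le\delta\|Z\|_{\max}+L\|Z\|_{\rm rms}.$$
The matrix $M$ is positive semidefinite with trace at most $L$, so at most $L$ of its eigenvalues exceed $1$. Hence some interval $(b_1,b_2)\subset(1,b)$ of length $(b-1)/(L+1)$ contains no eigenvalue. Split $Z=Z^++Z^-$ by multiplying on the right with the spectral projections of $M$ for $[b_2,\infty)$ and $[0,b_1]$.

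Let $C_1=2L(1+1/\gamma)$ and $s=\|Z^+\|_{\rm rms}$. By (5), $Z_0$ satisfies $s\ge\gamma\|Z_0\|_{\max}$ and so lies in the cone
$$\|Z^-\|_{\rm rms}\le s/\gamma,\qquad\|Z\|_{\max}\le C_1s.\tag{11}$$
In this cone we have
$$\|Z'^+\|_{\rm rms}\ge(b_2-\delta C_1)s,\qquad\|Z'^-\|_{\rm rms}\le(b_1+\delta C_1)s/\gamma,\qquad\|Z'\|_{\max}\le(\delta+\tfrac12)C_1s.$$
For small $r$ and large $K$ we have $\delta\le1/2$ and $\delta C_1\le(b_2-b_1)/2$. Then the cone is preserved, and in each step $s$ grows at least by the factor $\kappa=1+(b-1)/(2L+2)$. ∎

### D. Proof of Theorem III.3

*Part 1.* Let $\lambda=1+b$. The splitting $Z=z\mathbf 1^\star+F$ is orthogonal, and $\mathcal N$ acts as
$$z\mapsto z-\lambda Az,\qquad F\mapsto(\mathbb I-A)F,\qquad A=(W+zz^\star)^{-1},\quad W=\mathbb I+FF^\star/K.$$
Put $R_1=\sqrt{\lambda(1+R^2)}+\lambda$, $\theta_0=\theta(R+R_1)$ and $R_2=2L(R+R_1)/(1-\theta_0)$. We claim that the bounds
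$$\|F\|_{\rm rms}\le R,\qquad\|z\|\le R_1,\qquad\|Z\|_{\max}\le R_2$$
are preserved. For the first and third this follows directly from (3) and (4).

For the second, let $g=\langle z,W^{-1}z\rangle$. Then $Az=W^{-1}z/(1+g)$ and $\|W^{-1}z\|^2\le g$. Therefore $\|Az\|\le1/2$, and
$$\|z-\lambda Az\|^2\le\|z\|^2-\frac{\lambda g}{1+g}\Big(2-\frac\lambda{1+g}\Big).$$
If $\|z\|^2\ge\lambda(1+R^2)$, then $g\ge\lambda$ and the right-hand side is at most $R_1^2-1/2$. Otherwise $\|z-\lambda Az\|\le R_1-\lambda/2$. In both cases the error $\eta R_2$ is absorbed for large $K$, which proves the claim.

Since $\|A-(\mathbb I+zz^\star)^{-1}\|\le\|F\|_{\rm rms}^2$, we obtain, uniformly in $t$,
$$\|F_t\|_{\rm rms}\le\theta_0^tR+o(1),\qquad\|z_{t+1}-f(z_t)\|\le\lambda\|F_t\|_{\rm rms}^2\|z_t\|+o(1).\tag{12}$$
Part 1 follows.

*Part 2.* Let
$$h(s)=\frac{s(b-s^2)}{1+s^2},$$
so that $\|f(z)\|=h(\|z\|)$ for $\|z\|\le\sqrt b$. The inequality $h(\sqrt b\,\xi)<\sqrt b$ is equivalent to $b(\xi-\xi^2-\xi^3)<1$. The cubic has maximum $5/27$ on $[0,1]$, attained at $\xi=1/3$. Hence
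$$\max_{[0,\sqrt b]}h-\sqrt b\quad\text{has the sign of}\quad b-27/5.\tag{13}$$

Fix $s_1$ strictly between this maximum and $\sqrt b$, and put $h_\pm(s)=h(s)\pm\lambda r^2s$. For small $r$ we have $0<h_-\le h_+<s_1$ on $(0,s_1]$, $h_-'(0)>1$, and $(L+1)r<s_1$. We can then choose $s_0\in(0,r/C_1]$ so small that $h_->s_0$ on $[s_0,s_1]$.

Here $Z^+=z\mathbf 1^\star$, so (11) and (4) give $\|z_{t_1}\|\in[s_0,s_1]$. The proof of Part 1 with $R=r$ gives $\|F_t\|_{\rm rms}\le r$ for all $t$. By (12), $\|z_t\|$ therefore remains in $[s_0,s_1]$.

*Part 3.* The map $h$ sends $[s_0,s_1]$ into itself. Suppose that $h(s)=\rho s$ and $h(\rho s)=s$ for some $s$ in this interval. Then
$$s^2=\frac{b-\rho}{1+\rho},\qquad\rho^2s^2=\frac{b\rho-1}{1+\rho},$$
which gives $(\rho-1)(\rho^2+(1-b)\rho+1)=0$. For $1<b<3$ this forces $\rho=1$. So $h$ has no point of period two, and its only fixed point in the interval is $s_*=\sqrt{(b-1)/2}$.

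By Coppel's theorem, [15], every orbit of a continuous self-map of a compact interval without points of period two converges to a fixed point. Moreover,
$$|h'(s_*)|=\frac{|5-3b|}{1+b}<1,$$
so by compactness the iterates $h^n$ converge to $s_*$ uniformly on $[s_0,s_1]$.

Fix $n$ large. By Part 1 and uniform continuity, $\|z_{t+n}\|$ is as close as we like to $h^n(\|z_t\|)$, provided $t\ge t_1$ and $t$ exceeds a suitable constant. This proves the first inequality. The second follows because $f(z)=-z$ when $\|z\|=s_*$. ∎

### E. Proof of Theorem III.4

*The exact map.* Take $\Phi=\mathbb I$ and put
$$\zeta=\frac T{\sqrt{K-1}},\qquad\nu=1+(S-1)\zeta,\qquad\lambda=1+(S-1)m_0^2.$$
Then $u_k=(1-\zeta)\phi_k+\zeta\mathbf 1=\phi_k+Tv_k$, where $v_k=\sum_{j\ne k}\phi_j/\sqrt{K-1}$. All $u_k$ have the same norm, and $|\langle u_k,y\rangle-x_k|\le S|\zeta|c(1)$. So thresholding always succeeds if $2\Gamma S|\zeta|<1$. For large $K$ this holds on any given bounded set of parameters $T$.

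The span of $U_I$ is the orthogonal sum of the zero-sum vectors supported in $I$ and the line through $\nu\mathbf 1_I+S\zeta\mathbf 1_{I^c}$. Hence the residual is the projection of $y$ onto
$$n_I=\zeta\mathbf 1_I-\frac\nu{K-S}\mathbf 1_{I^c},\qquad\text{namely}\qquad a=\frac{\zeta\sum_jx_j}{S\zeta^2+\nu^2/(K-S)}\,n_I.$$
For $k\in I$ we have $\mathbb E[\sigma_k\sum_jx_j\mid I]=\bar c\lambda$. Also $\mathbb E[n_I\mid k\in I]=(T\phi_k-v_k)/\sqrt{K-1}$. Consequently
$$\mathbb Ew_k=\frac{\lambda T\,(T\phi_k-v_k)}{ST^2+\nu^2\frac{K-1}{K-S}},\qquad\mathbb ED_k=\frac{1+(\lambda-1)\zeta}{1+T^2}.$$
Expected ITKrM therefore maps $\Psi(T)$ to $\Psi(G_K(T))$, where
$$G_K(T)=\frac{T-X}{1+TX},\qquad X=\frac{\lambda T(1+T^2)}{\big(1+(\lambda-1)\zeta\big)\big(ST^2+\nu^2\frac{K-1}{K-S}\big)}.$$
In particular $G_K'(0)=1-\lambda(K-S)/(K-1)$, as claimed after the theorem. As $K\to\infty$, the map $G_K$ converges locally uniformly to $-H$, where
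$$H(T)=\frac{T\big(\lambda-1-(S-\lambda)T^2\big)}{1+(S+\lambda)T^2+\lambda T^4}.$$
Since $H$ is odd, the second iterate $G_K^2$ converges locally uniformly to $H^2=H\circ H$.

*Reduction to three points.* It suffices to find $T_1<T_2<T_3$ such that $H^2$ sends $T_1$ and $T_3$ strictly to one side of $[T_1,T_3]$, and $T_2$ strictly to the other. For large $K$ the same is then true of $G_K^2$. So there are compact intervals $J_0\subset[T_1,T_2)$ and $J_1\subset(T_2,T_3]$ whose images under $G_K^2$ both contain $[T_1,T_3]$.

By induction, every finite binary word of length $n$ is the itinerary of all points in some compact subinterval whose image under $G_K^{2n}$ contains $[T_1,T_3]$. Compactness then realises every infinite sequence. The intermediate value theorem gives a fixed point of $G_K^{2n}$ in each such subinterval, which realises the periodic sequences.

*Case $1-m_0^2\ge S^{-1/2}$.* Here $H$ is positive on $(0,T_*)$ and negative on $(T_*,\infty)$, where $T_*=m_0/\sqrt{1-m_0^2}$. We claim that $\max_{[0,T_*]}H>T_*$ for large $S$, uniformly in the admissible $m_0$. It suffices to check this along sequences $S\to\infty$ for which $Sm_0^2$ has a limit $b\in[b_0,\infty]$.

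If $b<\infty$, then $\sqrt SH(s/\sqrt S)\to h(s)$ and $\sqrt ST_*\to\sqrt b$, so the claim follows from (13). If $b=\infty$, then $Sm_0^2(1-m_0^2)\to\infty$, and
$$\frac{H(S^{-1/2})}{T_*}\ge\frac{\lambda-2}{4\sqrt S\,T_*}\sim\frac14\sqrt{Sm_0^2(1-m_0^2)}\to\infty.$$

Let $T_3$ maximise $H$ on $[0,T_*]$, and choose $T_2\in(0,T_3)$ with $H(T_2)=T_3$. Then $H^2(T_2)>T_*>T_3$ and $H^2(T_3)<0$. Since $H'(0)>1$, any $T_1<0$ close enough to zero satisfies $H^2(T_1)<T_1$ and $H^2(T_3)<T_1$.

*Case $1-m_0^2<S^{-1/2}$.* Now $0\le S-\lambda\le\sqrt S$. Take $T_1=S^{-5/4}$, $T_2=S^{-1/2}$ and $T_3=S^{1/8}$. As $S\to\infty$, uniformly in $m_0$,
$$H(T_1)\sim S^{-1/4},\qquad H(T_2)\sim\tfrac13S^{1/2},\qquad H(T_3)\sim S^{-3/8}.$$
Applying $H$ again gives $H^2(T_1)\sim\frac12S^{1/4}$ and $H^2(T_3)\sim\frac12S^{3/8}$, and both exceed $T_3$ for large $S$. Since $H(T)\le T^{-3}$ for $T>0$, we also have $H^2(T_2)\le(27+o(1))S^{-3/2}<T_1$. ∎

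### F. Proof of Theorem III.5

Implied constants depend only on $\Gamma$ and $\ell$. For every signal,
$$|\langle u_k,y\rangle-x_k|\le S(\mu+\varepsilon)c(1)\le2\delta c(1).$$
So for small $\delta$ thresholding always succeeds, and $D_k=1+O(\delta)$ with high probability. Gershgorin's theorem gives $\|U_I^\star U_I-\mathbb I\|\le4\delta\le1/2$ for every support.

The operator $Q(U_\Lambda)-\bar Q_\Lambda$ is positive semidefinite and vanishes on the span of $U_\Lambda$. For a unit vector $w$ orthogonal to this span, its quadratic form is
$$\mathbb E\big[\|P(U_I)w\|^2\mid\Lambda\subset I\big]\le2p\sum_j\langle u_j,w\rangle^2\le4(pB+S\varepsilon^2)=O(\delta/S).$$
Next, $\langle u_j,e_j\rangle=\|e_j\|^2$, and for $j\ne k$
$$\langle Q(u_k)u_j,e_j\rangle=\|e_j\|^2-\langle u_j,\psi_k\rangle\langle\psi_k,e_j\rangle=O\big((\mu+\varepsilon)\varepsilon\big).$$
Since $\|Q(u_k)u_j\|\ge1/2$, these estimates give
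$$\bar Q_je_j=e_j+O(\delta\varepsilon/S),\qquad\bar Q_{jk}e_j=Q(u_k)e_j+O(\delta\varepsilon/S).$$
We insert them into (6) and into $\mathbb E\bar a/\bar c=-p\sum_jm_j\bar Q_je_j$. In both sums the weights add up to at most $S$ in modulus, and $p'\le p\le\delta$. Hence
$$\mathbb Ew_k=-e_k-p'm_kQ(u_k)Em+O(\delta\varepsilon),\qquad\mathbb E\bar a/\bar c=-pEm+O(\delta\varepsilon).\tag{14}$$

The centred update of atom $k$ is proportional to
$$D_ku_k+w_k-(1-1/S)\,\hat m_k\,\bar a/\bar c,\qquad\hat m_k=\frac1{Np}\sum_{n:k\in I_n}\sigma_{nk}.$$
By Bernstein's inequality, with high probability $\hat m_k=m_k+O(\delta/S)$, and both $w_k$ and $\bar a/\bar c$ are within $O(\delta\varepsilon)$ of their means.

Since $\|\bar a\|/\bar c\le S\varepsilon\le\delta$, the coefficient of $u_k$ in the update is $1+O(\delta)$. By (14), the component orthogonal to $u_k$ is
$$-e_k-\Big(\frac{S-1}{K-1}-\frac{S-1}K\Big)m_kQ(u_k)Em+O(\delta\varepsilon)=-e_k+O(\delta\varepsilon),$$
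where we used $\|Em\|\le K\varepsilon$. Now (8) gives $\|e_k'\|=O(\delta\varepsilon)$, which is at most $\varepsilon/2$ for small $\delta$. ∎

## V. Conclusion

We have shown that fair signs are more than a technical convenience for ITKrM. Under (2), local convergence is decided by the single number $b$, with a sharp threshold at $b=1$. For equal biases the iterates follow an explicit rational map, and for orthonormal bases and large enough bias the expected iteration is chaotic.

Some questions remain open. For general dictionaries and $b\ge27/5$ we prove instability and the approximate recursion, but not that typical orbits never converge. Theorem III.4 establishes chaos on an invariant curve and does not say which other initialisations share it. Finally, our remedy is proved only for independent signs, and none of the results includes noise.

```
ITKrM(Ψ, Y, S), one iteration
  1. For each signal y_n, let I_n index the S largest values |<ψ_k, y_n>|,
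     and compute the residual a_n = Q(Ψ_{I_n}) y_n.
  2. Centred version only: with ā = (1/N) Σ_n a_n,
     replace each a_n by a_n − (1 − 1/S) ā.
  3. For each k, compute
     ψ̄_k = (1/N) Σ_{n : k ∈ I_n} sign(<ψ_k, y_n>) [a_n + P(ψ_k) y_n].
  4. Return the normalised vectors ψ̄_k.
```

TABLE I: ITKrM and its centred version
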